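# A Short Proof of the Sample Complexity of Offline Reinforcement Learning with Deep ReLU Networks in Besov Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration (FQI) solves a sequence of regression problems on one data set, so its regression targets depend on the data. Nguyen-Tang, Gupta, Tran-The and Venkatesh showed that FQI with deep ReLU networks nevertheless needs only $\tilde{\mathcal O}(H^{4+4d/\alpha}\kappa_\mu^{1+d/\alpha}\epsilon^{-2-2d/\alpha})$ samples. Here $H$ is the effective horizon, $\kappa_\mu$ the concentrability coefficient, $d$ the dimension and $\alpha$ the Besov smoothness. We give a short proof of their theorem. Its probabilistic part is Markov's inequality applied to one exponential moment, and its dynamic programming part is the triangle inequality in one seminorm. The only imported result is Suzuki's deterministic approximation theorem, which the original proof also imports. The argument covers the original architecture under a weaker smoothness condition and without logarithmic factors in the sample size. For a different network size, it improves $\epsilon^{-2-2d/\alpha}$ to $\epsilon^{-2-d/\alpha}$, up to logarithms. We also identify two necessary corrections to the printed statement.

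## 1 Introduction

In offline reinforcement learning (RL), a fixed set of transitions is used either to estimate the value of a given policy (off-policy evaluation, OPE) or to find a good policy (off-policy learning, OPL). Nguyen-Tang et al. (2022, Theorem 5.1), henceforth NGTV, analyze both tasks for FQI with sparse deep ReLU networks. They assume that Bellman images of networks lie in a Besov ball, and they use the whole data set in every iteration.

To handle the resulting dependence, their proof uses local Rademacher complexities, chaining, the entropy of Besov balls, sub-root fixed points, peeling and a uniform ratio inequality. This raises a question:

> *How much of this machinery does the theorem need?*

**Our contributions.** We show that it needs none of it. Table 1 compares the proofs.

- First, we prove the theorem from three elementary lemmas, the last of which uses the approximation theorem of Suzuki (2019). The main device is one Lipschitz functional of three networks: the target, the fit and a competitor. An upper bound on this functional controls data reuse, estimation error and approximation error together.
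- Second, the proof works for an interval of network sizes. One size in that interval gives the nonparametric regression rate $n^{-\alpha/(2\alpha+d)}$ up to logarithms. The larger exponent of $1/\epsilon$ in NGTV is therefore not a cost of reusing data.

**Table 1.** Ingredients of FQI analyses with data reuse.

| Work | Class | Regression step | Error propagation |
|---|---|---|---|
| NGTV | ReLU networks | Localization and chaining, plus a second uniform inequality for the bias | Upper and lower expansions in products of kernels |
| Chen & Jiang (2019) | Finite | Bernstein's inequality against a best approximant, then a quadratic inequality | Recursion over distributions, plus a performance difference expansion |
| This work | ReLU networks | One exponential moment | One contraction |

**Problem scope.** Our subject is the proof. We keep the data model and optimization oracle of NGTV. Remark 5.1 lists the differences between their printed statement and ours.

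**Notations.** We write $\|f\|_\nu$ for the $L^2(\nu)$ norm, $\|f\|_\infty$ for the supremum norm, $\mathbb E_n$ for the sample average, and $H=(1-\gamma)^{-1}$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\alpha,p,q$ and on the exponents and constants fixed in (1) below.

## 2 Related Work

**FQI with data reuse.** Uniformity over the regression target already appears in Munos & Szepesvári (2008). The closest precursor of our proof is the analysis of finite classes by Chen & Jiang (2019). We take from it the union bound over targets, the direct comparison with a competitor in the class, and the switching policy used in Lemma A.1. Versions for infinite classes appear in Nguyen-Tang & Arora (2025), Lee & Ryu (2025) and Haußmann et al. (2026, Proposition 49). The shortest route we know from existing work to the NGTV theorem would combine such a Bernstein and covering argument with network estimates. Section 6 explains what we remove from that route.

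**FQI with deep networks.** Fan et al. (2020) treat Hölder smoothness with fresh data in every iteration. Ji et al. (2022) obtain the rate $n^{-\alpha/(2\alpha+d)}$ for finite-horizon OPE under Besov smoothness, with a separate batch for each step.

**Elementary tools.** Our individual tools are classical. Fast rates from exponential moments appear in Barron (1991) and Zhang (2006). Maximizing an error over admissible distributions is used by Xie & Jiang (2021). Our bound for greedy policies is the supremum-norm bound of Singh & Yee (1994) in another seminorm. Counting networks by rounding their weights follows Schmidt-Hieber (2020) and Suzuki (2019).

## 3 Preliminaries

Consider a Markov decision process with state-action space $\mathcal X=\mathcal S\times\mathcal A\subseteq[0,1]^d$, transition kernel $P$, initial distribution $\rho$, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. As in NGTV, action values are normalized so that $Q^\pi,Q^*\in[0,1]$. Put $\rho^\pi(ds,da)=\rho(ds)\pi(da|s)$, $V^\pi=\mathbb E_{\rho^\pi}Q^\pi$ and $V^*=\max_\pi V^\pi$. The Bellman operators
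$$
T^\pi f(x)=\mathbb E\big[r+\gamma\,\mathbb E_{a'\sim\pi(\cdot|s')}f(s',a')\mid x\big],\qquad
T^*f(x)=\mathbb E\big[r+\gamma\max_{a'}f(s',a')\mid x\big]
$$
have fixed points $Q^\pi$ and $Q^*$. As usual, measurable greedy policies are taken to exist.

**Offline regime.** The data are $n$ independent copies $(x_i,r_i,s_i')$ of a transition $(x,r,s')$ with $x=(s,a)\sim\mu$. The errors in the two tasks are
$$
\mathrm{SubOpt}(\hat V;\pi)=|\hat V-V^\pi|,\qquad \mathrm{SubOpt}(\hat\pi)=V^*-V^{\hat\pi}.
$$

### 3.1 Deep ReLU Networks

A network of height $L$ composes $L$ affine maps $z\mapsto W^{(l)}z+b^{(l)}$, with $\sigma(z)=\max\{z,0\}$ applied coordinatewise between them. Let $\Phi(L,m,S,B)$ consist of the real-valued networks of height $L$ and width $m$ with at most $S$ nonzero parameters, all in $[-B,B]$. We regard these as functions on $\mathcal X$ and set
$$
\mathcal F=\{f\in\Phi(L,m,S,B):\|f\|_\infty\le1\}.
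$$

### 3.2 Besov Spaces

For $g$ on $[0,1]^d$, let $\omega(t)$ be its $L^p$ modulus of smoothness of order $\lfloor\alpha\rfloor+1$. Its Besov norm is $\|g\|_{L^p}+\|t^{-\alpha}\omega(t)\|_{L^q(dt/t)}$. For $\alpha>d/p$, a function of finite norm has a continuous representative, which we always use. The class $\bar B^\alpha_{p,q}$ consists of the restrictions to $\mathcal X$ of functions of Besov norm at most $1$ that are bounded by $1$ on $\mathcal X$.

## 4 Fitted Q-Iteration

We treat both tasks at once by setting
$$
(T,\ y_Q)=\begin{cases}\big(T^\pi,\ r+\gamma\,\mathbb E_{a'\sim\pi(\cdot|s')}Q(s',a')\big)&\text{for OPE},\\[2pt]
\big(T^*,\ r+\gamma\max_{a'}Q(s',a')\big)&\text{for OPL}.\end{cases}
$$
Then $\mathbb E[y_Q\mid x]=TQ(x)$ for every deterministic $Q$.

**Algorithm 1.**

1. Start from any $Q_0\in\mathcal F$.
2. For $k=0,\dots,K-1$, choose $Q_{k+1}\in\arg\min_{f\in\mathcal F}\mathbb E_n(f(x)-y_{Q_k})^2$.
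3. For OPE, return $V_K=\mathbb E_{\rho^\pi}Q_K$. For OPL, return a policy $\pi_K$ greedy for $Q_K$.

## 5 Main Result

A distribution is *admissible* if it is the law of some $(s_t,a_t)$ when $s_0\sim\rho$ and the actions follow some sequence of policies. This is the definition of Chen & Jiang (2019), and the one used in the proof of NGTV.

**Assumption 5.1 (Concentrability).** Every admissible $\nu$ satisfies $\nu\le\kappa_\mu\,\mu$.

**Assumption 5.2 (Besov dynamic closure).** For some $p,q\in[1,\infty]$ and $\alpha>d/p$, we have $T\mathcal F\subseteq\bar B^\alpha_{p,q}$.

For fixed $\theta,\zeta>0$, we use architectures with
$$
N\asymp n^\theta,\qquad c_0\log N\le L\lesssim\log N,\qquad m\asymp N\log N,\qquad S\asymp N,\qquad B\asymp N^\zeta, \tag{1}
$$
where $c_0=c_0(d,\alpha,p,q,\zeta)$ is specified in the proof of Lemma A.3. The architecture of NGTV has exponents
$$
\theta_0=\frac{\frac12+\big(2+\frac{d^2}{\alpha(\alpha+d)}\big)^{-1}}{1+2\alpha/d},\qquad
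\zeta_0=\frac1d+\frac{2\iota}{\alpha-\iota},\qquad\text{where }\ \iota=d\Big(\frac1p-\frac1{1+\lfloor\alpha\rfloor}\Big)_+ .
$$

**Theorem 5.1.** *Let Assumptions 5.1 and 5.2 hold for an architecture (1) with*
$$
\frac{d}{2(\alpha+d)}<\theta<\frac d{\alpha+d}. \tag{2}
$$
*The choice $(\theta,\zeta)=(\theta_0,\zeta_0)$ is allowed. There is a constant $C$ such that, if $\epsilon>0$, $\delta\in(0,1]$, $n\ge3$ and*
$$
n\ge C\big(\epsilon^{-2-2d/\alpha}+\epsilon^{-2}\log(1/\delta)\big), \tag{3}
$$
*then with probability at least $1-\delta$ the following hold for all $K\ge1$.*

*(i) For OPE,*
$$
\mathrm{SubOpt}(V_K;\pi)\le\mathcal E_K:=\frac{\sqrt{\kappa_\mu}}{1-\gamma}\,\epsilon+\frac{\gamma^{K/2}}{(1-\gamma)^{1/2}}.
$$

*(ii) For OPL, $\mathrm{SubOpt}(\pi_K)\le\frac{2}{1-\gamma}\mathcal E_K$, and for every policy $\pi$,*
$$
\|Q^*-Q^{\pi_K}\|_{\rho^\pi}\le\frac{2\gamma}{1-\gamma}\mathcal E_K=\frac{2\gamma\sqrt{\kappa_\mu}}{(1-\gamma)^2}\,\epsilon+\frac{2\gamma^{1+K/2}}{(1-\gamma)^{3/2}}. \tag{4}
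$$

*(iii) For OPL with $\gamma\ge1/2$, the right side of (4) also bounds $\mathrm{SubOpt}(\pi_K)$. For $0<\gamma<1/2$, it does so for $K\ge3$ if $C$ may depend on $\gamma$.*

NGTV require $\alpha>d/\min\{p,2\}$ and $n\gtrsim\epsilon^{-2-2d/\alpha}\log^6n+\epsilon^{-2}(\log(1/\delta)+\log\log n)$. These conditions imply ours. The right sides of (i) and (4) are exactly theirs.

**Remark 5.1 (Two corrections).** In two places, the statement of NGTV differs from what their proof estimates.

- Their algorithm displays the OPE output $\|Q_K\|_{\rho^\pi}$, while their proof uses the mean $\mathbb E_{\rho^\pi}Q_K$. The former is inconsistent, so we use the mean.
- Their OPL proof identifies $\mathrm{SubOpt}(\pi_K)$ with $\|Q^*-Q^{\pi_K}\|_{\rho^\pi}$. Part (ii) gives their bound on this quantity for every $\gamma$ and $K$. Part (iii) gives it for $V^*-V^{\pi_K}$. For small $\gamma$, neither qualification in (iii) can be dropped.

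Appendix C gives the counterexamples.

**Proposition 5.1 (A faster rate).** *For $\theta=d/(2\alpha+d)$, Theorem 5.1 holds with (3) replaced by*
$$
\epsilon^2\ge C\Big(n^{-\frac{2\alpha}{2\alpha+d}}(\log n)^{\max\{2,\,2d/\alpha\}}+\frac{\log(1/\delta)}n\Big).
$$
*For large enough $K$, sub-optimality $\epsilon$ is therefore reached with $\tilde{\mathcal O}\big((H^2\kappa_\mu/\epsilon^2)^{1+d/(2\alpha)}\big)$ samples for OPE and $\tilde{\mathcal O}\big((H^4\kappa_\mu/\epsilon^2)^{1+d/(2\alpha)}\big)$ samples for OPL.*

## 6 Technical Review

NGTV bound the complexity of $T\mathcal F$ by that of the whole Besov ball, whose entropy is polynomial in the inverse scale. This leads them to chaining and localization. But $T$ is nonexpansive in the supremum norm, so a cover of $\mathcal F$ already covers the targets, and one cover at scale $1/n$ suffices. Smoothness is needed only for approximation.

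A Bernstein and covering argument would next attach a best approximant to each target, bound a variance in terms of the unknown error, and solve the resulting inequality. We instead consider
$$
\Psi(Q,f,h)=\|f-TQ\|_\mu^2-3\|h-TQ\|_\mu^2-2\,\mathbb E_n\big[(f(x)-y_Q)^2-(h(x)-y_Q)^2\big]. \tag{5}
$$
The coefficients absorb the variance, so that $\mathbb E\,e^{n\Psi/288}\le1$ for *every* fixed triple. The competitor $h$ is a free variable, so $\Psi$ is Lipschitz and a bound on a finite cover extends immediately to $\mathcal F^3$. At $(Q_k,Q_{k+1},h)$, the empirical average in (5) is nonpositive. Dropping it gives the residual bound directly, with no projection to track and no inequality to solve.

For error propagation, we take the supremum over admissible distributions at the outset. All Bellman operators contract in the resulting seminorm. This one fact controls both the iterates and the greedy policy, without an expansion along trajectories.

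## 7 Conclusion and Discussion

The NGTV theorem follows from a contraction, an exponential moment and two deterministic facts about networks. Reusing data costs only a constant factor in the entropy term.

**Coverage and optimization.** We inherit the exact least-squares oracle and the coverage of all policies. The latter fails when actions are sampled from atomless distributions (Haußmann et al., 2026). Our proof allows finite action sets and uses coverage only in Step 1. The residual bound (6) below thus remains available under other coverage conditions.

## Appendix A. Proof of Theorem 5.1

Let $\xi=\sup_{k\ge0}\|Q_{k+1}-TQ_k\|_\mu$. Step 1 reduces the theorem to a bound on $\xi$. Steps 2 and 3 supply that bound, and Step 4 substitutes the parameters.

### Step 1: A contraction

Define the seminorm $\|f\|_*=\sup_{\nu\text{ admissible}}\|f\|_\nu$. It is at most $\|f\|_\infty$, and at most $\sqrt{\kappa_\mu}\|f\|_\mu$ by Assumption 5.1. Let $Q^\circ$ be the fixed point of $T$, and put $\Delta_K=\|Q_K-Q^\circ\|_*$.

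**Lemma A.1.** *For every realization of the data,*
$$
\Delta_K\le\frac{\sqrt{\kappa_\mu}}{1-\gamma}\,\xi+2\gamma^K.
$$
*For OPE, $\mathrm{SubOpt}(V_K;\pi)\le\Delta_K$. For OPL, $\|Q^*-Q^{\pi_K}\|_*\le\frac{2\gamma}{1-\gamma}\Delta_K$ and $\mathrm{SubOpt}(\pi_K)\le\frac2{1-\gamma}\Delta_K$.*

*Proof.* Let $P^\pi$ be the state-action transition kernel of a policy $\pi$. If $\nu$ is admissible, so is $\nu P^\pi$. Jensen's inequality therefore gives $\|P^\pi f\|_*\le\|f\|_*$. Moreover,
$$
T^\pi f-T^\pi g=\gamma P^\pi(f-g),\qquad |T^*f-T^*g|\le\gamma P^{\pi'}|f-g|,
$$
where at each state $\pi'$ is greedy for whichever of $f,g$ has the larger maximum. So $T^*$ and every $T^\pi$ are $\gamma$-contractions in $\|\cdot\|_*$.

Hence $\Delta_{k+1}\le\sqrt{\kappa_\mu}\,\xi+\gamma\Delta_k$. Since $\Delta_0\le2$, the first claim follows. The OPE claim holds because $\rho^\pi$ is admissible.

For OPL, put $D=\|Q^*-Q^{\pi_K}\|_*$. Since $T^*Q_K=T^{\pi_K}Q_K$,
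$$
D\le\|T^*Q^*-T^*Q_K\|_*+\|T^{\pi_K}Q_K-T^{\pi_K}Q^{\pi_K}\|_*\le\gamma\Delta_K+\gamma(\Delta_K+D),
$$
so $D\le2\gamma\Delta_K/(1-\gamma)$. Finally, let $\pi^*$ be optimal. As $\pi_K$ is greedy for $Q_K$,
$$
V^*-V^{\pi_K}\le\mathbb E_{\rho^{\pi^*}}[Q^*-Q_K]+\mathbb E_{\rho^{\pi_K}}[Q_K-Q^{\pi_K}]\le2\Delta_K+D\le\frac{2\Delta_K}{1-\gamma}.\qquad\square
$$

### Step 2: An exponential moment

**Lemma A.2.** *Suppose that a deterministic set $\mathcal G\subseteq\mathcal F$ of size $M$ is a $1/n$-cover of $\mathcal F$ in the supremum norm. With probability at least $1-\delta$, for all $k$,*
$$
\|Q_{k+1}-TQ_k\|_\mu^2\le3\inf_{h\in\mathcal F}\|h-TQ_k\|_\mu^2+\frac{288\log(M^3/\delta)+96}{n}.
$$

*Proof.* Fix $Q,f,h\in\mathcal G$ and put
$$
u=\|f-TQ\|_\mu^2,\qquad v=\|h-TQ\|_\mu^2,\qquad Z=(f(x)-y_Q)^2-(h(x)-y_Q)^2,
$$
so that (5) reads $\Psi=u-3v-2\mathbb E_nZ$. Since $\mathbb E[y_Q\mid x]=TQ(x)$, we have $\mathbb EZ=u-v$. Since $y_Q\in[-1,2]$, we have $|Z|\le9$ and $|Z|\le6|f(x)-h(x)|$. Thus $\mathbb EZ^2\le72(u+v)$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,
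$$
\mathbb E\,e^{-Z/144}\le1-\frac{u-v}{144}+\frac{u+v}{288}\le e^{-(u-3v)/288}.
$$
By independence, $\mathbb E\,e^{n\Psi/288}\le1$. Markov's inequality and a union bound show that, with probability at least $1-\delta$, we have $\Psi\le288\log(M^3/\delta)/n$ on all of $\mathcal G^3$.

Each of the four squared quantities in (5) is bounded by $3$ before squaring, and moves by at most $2/n$ when $Q,f,h$ each move by at most $1/n$ within $\mathcal F$. Each square therefore moves by at most $12/n$, and $\Psi$ by at most $(1+3+2+2)\cdot12/n=96/n$. On the same event, then,
$$
\Psi\le\frac{288\log(M^3/\delta)+96}{n}\quad\text{on all of }\mathcal F^3.
$$
Apply this at $(Q_k,Q_{k+1},h)$, where $\mathbb E_nZ\le0$ by the definition of $Q_{k+1}$. $\square$

### Step 3: Covering and approximation for the networks

**Lemma A.3.** *Under (1), for all sufficiently large $n$:*

*(a) $\mathcal F$ has a cover as in Lemma A.2 with $\log M\lesssim N\log^2n$.*

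*(b) For every $g\in\bar B^\alpha_{p,q}$, some $h\in\mathcal F$ satisfies $\|h-g\|_\infty\lesssim(N/\log N)^{-\alpha/d}$.*

*Proof.* We may assume $m\ge d$ and $B\ge1$.

(a) Put $\Lambda=(m+1)B$. In the maximum norm, each layer is $\Lambda$-Lipschitz, and the input to layer $l$ is bounded by $\Lambda^{l-1}$. Changing the parameters of one layer by at most $2t$, within $[-B,B]$, therefore changes the network output by at most $2t\Lambda^L$.

Round all parameters toward zero to multiples of $t=(2nL\Lambda^L)^{-1}$. Changing one layer at a time shows that two networks with the same rounding differ by at most $1/n$. Keep one member of $\mathcal F$ for each rounding that occurs. A rounding is specified by $S$ pairs of a position and a value, so
$$
\log M\le S\log\big(L(m+1)^2(2B/t+1)\big)\lesssim N\log^2n .
$$

(b) Apply Lemma B.1 with $J=\lfloor c_1N/\log N\rfloor$, for a small constant $c_1>0$. It gives a network $\tilde g$ of the required accuracy, with height $\ell\le c\log N$ and parameters bounded by $A=N^c$. It remains to meet the bounds on the weights and the output.

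Replace $(W^{(l)},b^{(l)})$ by $(W^{(l)}/A,\ b^{(l)}/A^l)$. All parameters now lie in $[-1,1]$, and by homogeneity the output is $A^{-\ell}\tilde g$. Let $j=L-\ell-1$ and $w=A^{\ell/j}$. Append $j$ copies of the layer
$$
z\mapsto w\sigma(z)-w\sigma(-z)=wz,
$$
followed by $z\mapsto\sigma(z+1)-\sigma(z-1)-1$. The resulting network $h$ has height $L$ and equals $\tilde g$ clipped to $[-1,1]$. Clipping does not increase the error, since $|g|\le1$.

With $c_0=c+1+2c^2/\zeta$, we have $w\le N^{\zeta/2}\le B$ for large $n$. The width is $O(J)$, which we pad to $m$ with zeros. There are at most $2cJ\log J+O(L)$ nonzero parameters, which is at most $S$ for small $c_1$. Thus $h\in\mathcal F$. $\square$

### Step 4: Substituting the parameters

By Assumption 5.2, Lemma A.3(b) applies to every $TQ_k$. Lemmas A.2 and A.3 then show that, for large $n$, with probability at least $1-\delta$,
$$
\xi^2\lesssim\Big(\frac{\log N}{N}\Big)^{2\alpha/d}+\frac{N\log^2n}{n}+\frac{\log(1/\delta)}n. \tag{6}
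$$
Condition (2) says that $2\alpha\theta/d$ and $1-\theta$ both exceed $\alpha/(\alpha+d)$. The first two terms of (6) are therefore $\lesssim n^{-\alpha/(\alpha+d)}$, and (3) with a large $C$ gives $\xi\le\epsilon/2$. Requiring large $n$ loses nothing: for $\epsilon<4$ it follows from (3), and for $\epsilon\ge4$ we always have $\xi\le2\le\epsilon/2$.

Since $2\sqrt{\gamma(1-\gamma)}\le1$, Lemma A.1 now gives
$$
\Delta_K\le\frac12\cdot\frac{\sqrt{\kappa_\mu}\,\epsilon}{1-\gamma}+\gamma^{(K-1)/2}\cdot\frac{\gamma^{K/2}}{(1-\gamma)^{1/2}}\le\mathcal E_K. \tag{7}
$$
Parts (i) and (ii) follow from the remaining claims of that lemma.

For (iii), it suffices to have $\Delta_K\le\gamma\mathcal E_K$. When $K\ge3$ and $\gamma\ge1/2$, this follows from (7). When $K\ge3$ and $0<\gamma<1/2$, enlarge $C$ so that $\xi\le\gamma\epsilon$, which replaces the factor $1/2$ in (7) by $\gamma$. In the remaining case, $K\le2$ and $\gamma\ge1/2$, the right side of (4) is at least $\sqrt2$, while $\mathrm{SubOpt}(\pi_K)\le1$.

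Finally, we check that the architecture of NGTV is allowed. We have $\zeta_0>0$ because $0\le\iota\le d/p<\alpha$. With $\tau=d/\alpha$,
$$
\theta_0=\frac{\tau(2+\tau)}{2(2+2\tau+\tau^2)}=\frac{d}{2(\alpha+d)}\Big(1+\frac{\tau}{2+2\tau+\tau^2}\Big).
$$
The last factor lies strictly between $1$ and $2$, so $\theta_0$ satisfies (2). This proves Theorem 5.1. $\blacksquare$

Proposition 5.1 follows in the same way by putting $N\asymp n^{d/(2\alpha+d)}$ in (6). Its sample complexities come from replacing $\epsilon$ by a constant multiple of $\epsilon/(H\sqrt{\kappa_\mu})$ in (i), and of $\epsilon/(H^2\sqrt{\kappa_\mu})$ in (ii).

## Appendix B. Technical Lemma

The one result we import is the supremum-norm case of Suzuki's approximation theorem.

**Lemma B.1** (Suzuki, 2019, Proposition 1 with $r=\infty$)**.** *Let $p,q\in[1,\infty]$ and $\alpha>d/p$. There is $c=c(d,\alpha,p,q)$ with the following property. For every sufficiently large integer $J$ and every $g$ in the unit ball of $B^\alpha_{p,q}([0,1]^d)$, some ReLU network $\tilde g$ satisfies*
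$$
\sup_{[0,1]^d}|\tilde g-g|\le cJ^{-\alpha/d}.
$$
*This network has height at most $c\log J$, width at most $cJ$, and at most $cJ\log J$ nonzero parameters, each of magnitude at most $J^c$.*

## Appendix C. Counterexamples for Remark 5.1

These examples play no part in the proof. In each, $\mathcal X$ is finite and the behaviour policy is uniform, so that $\mu$ has full support and Assumption 5.1 holds. Assumption 5.2 holds when $\gamma$ and the mean rewards are small, because a small function on a fixed finite set extends by smooth bumps to the Besov unit ball. Let $\eta>0$ be a small constant.

**The OPE output must be the mean.** Take $\gamma=0$, one action, and two equally likely states with rewards $0$ and $\eta$. By (6), $\|Q_K\|_{\rho^\pi}\to\eta/\sqrt2$ in probability, whereas $V^\pi=\eta/2$.

**The constant in (iii) must depend on small $\gamma$.** Fix a large $n$, and take one state and two actions. One action pays $0$, and the other pays $1$ with probability $1/(2n)$ and $0$ otherwise. Draw one reward coin per sample, independently of the action. With probability at least $1/2$ all coins are zero, and the data then do not distinguish the actions. So for one of the two labelings, $\mathrm{SubOpt}(\pi_K)\ge1/(2n)$ with probability at least $1/4$. But the right side of (4) tends to $0$ as $\gamma\to0$, and vanishes at $\gamma=0$.

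**For small $\gamma$, (iii) fails when $K\le2$.** From the initial state, let the actions $\pm$ lead deterministically in $K$ steps to absorbing states $s_\pm$. The initial action $+$ pays $\gamma^K(2-\eta/2)$, the state $s_+$ pays $\eta$, and all other rewards vanish. Take an affine $Q_0\in\mathcal F$ equal to $\mp1$ at $s_\pm$.

By (6), $Q_K\to(T^*)^KQ_0$ in probability. At the initial state, this limit gives action $+$ the value $\gamma^K(1-\eta/2)$ and action $-$ the value $\gamma^K$. With probability tending to one, $\pi_K$ thus chooses $-$ and loses at least $\gamma^K(2+\eta/2)$. This exceeds the right side of (4) when first $\gamma$ and then $\epsilon$ are taken small.
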